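# Safe Active Feature Selection at the Statistical Cost of the LASSO, for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cost of computing a LASSO solution to high accuracy is controlled by two statistical quantities, whatever the design matrix. Suppose that the response carries Gaussian noise. Let $m$ be the larger of the expected number of active features and the prediction risk in units of the noise variance. We give a safe incremental method that reaches duality gap $\epsilon$ after recruiting $O(mL^2)$ features in expectation, where $L$ is logarithmic in $1/\epsilon$ and in the scale of the data. No restricted eigenvalue, incoherence, margin or condition number enters the bound. Among methods that find features by maximum correlation queries, the bound is optimal up to logarithmic factors, and the risk cannot be dropped from it. A sketched version solves an $n\times p$ problem in $\tilde O(np+m^{5/2})$ operations. Hence, for $p\ge n$, every LASSO with mean squared prediction error at most $\sigma^2n^{-2/5}$ can be solved in nearly linear time. The bound on recruited features extends to the fused LASSO on arbitrary connected graphs.

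## 1 Introduction

Active set methods for the LASSO assume that a sparse solution can be found by working with few features. The SAIF method of Ren, Huang, Huang and Qian (2018) makes this assumption explicit. Its complexity bound is stated in terms of the number $p_A$ of features recruited by ADD operations and the largest size $\bar p$ of the active set. The authors observe experimentally that both are small multiples of the final support size, but they do not prove such a bound. Existing theory explains this behavior for designs that are well conditioned on sparse vectors. That excludes strongly correlated features, and it excludes the designs that arise from the fused LASSO.

We prove that a suitable incremental method has this behavior on every design, provided that the LASSO predicts well. We first describe the earlier work and then state the results.

### 1.1 Safe Screening

Let $X$ be an $n\times p$ matrix with columns $x_i$, $i\in\mathcal F=\{1,\dots,p\}$, scaled so that $\|x_i\|\le1$. Unmarked norms are Euclidean. For a response $u$ and a penalty $\lambda>0$, put
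$$
P_u(\beta)=\tfrac12\|u-X\beta\|^2+\lambda\|\beta\|_1,\qquad
\ell_u(\beta)=\tfrac12\|u\|^2-P_u(\beta).
$$
For $\mathcal A\subseteq\mathcal F$, let $\Omega_{\mathcal A}=\{\theta:|x_i^T\theta|\le\lambda\ \ \forall i\in\mathcal A\}$. LASSO duality for the sub-problem on $\mathcal A$ reads
$$
\Phi_{\mathcal A}(u):=\max_{\operatorname{supp}\beta\subseteq\mathcal A}\ell_u(\beta)=\min_{\theta\in\Omega_{\mathcal A}}\tfrac12\|u-\theta\|^2 .
$$
We omit the subscript when $\mathcal A=\mathcal F$. The dual solution $\theta^*(u)$ is the projection of $u$ onto $\Omega$. All primal solutions have the same fit $\mu(u)=u-\theta^*(u)$. The function $\Phi=\frac12\|\mu\|^2$ is convex, and its gradient $\mu$ is 1-Lipschitz. Both $\mu(u)$ and $\theta^*(u)$ have norm at most $\|u\|$.

For $\theta\in\Omega$, the duality gap is a sum of two nonnegative terms:
$$
\mathrm{Gap}_u(\beta,\theta)=\tfrac12\|u-\theta\|^2-\ell_u(\beta)
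=\tfrac12\|u-X\beta-\theta\|^2+\big(\lambda\|\beta\|_1-\theta^TX\beta\big).\tag{1}
$$
Write $\mathrm{Err}_u(\beta)=P_u(\beta)-\min P_u=\mathrm{Gap}_u(\beta,\theta^*(u))$. From (1),
$$
\mathrm{Err}_u(\beta)\ge\tfrac12\|X\beta-\mu(u)\|^2,\qquad
\mathrm{Gap}_y(\beta,\theta)\le2\,\mathrm{Gap}_u(\beta,\theta)+\|y-u\|^2.\tag{2}
$$

Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) discards features using a region that contains $\theta^*$. A pair with gap $\epsilon$ gives the ball of radius $\sqrt{2\epsilon}$ around $\theta$. This ball eliminates every feature with $\lambda-|x_i^T\theta^*|>2\sqrt{2\epsilon}$. The expensive part is to obtain a small gap.

### 1.2 Active Set and Homotopy Methods

BLITZ (Johnson and Guestrin, 2015) and SAIF reduce the gap by solving sub-problems, but their analyses do not bound the size of those sub-problems by the sparsity of the solution. Frank–Wolfe variants recruit one feature per step. Their linear rates depend on the pyramidal width (Lacoste-Julien and Jaggi, 2015), or on strict complementarity and quadratic growth constants (Garber, 2020). Exact homotopy can take exponentially many steps (Mairal and Yu, 2012).

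Closest in spirit are Agarwal et al. (2012), Xiao and Zhang (2013) and Zhao et al. (2018). They show that the restricted eigenvalue conditions which make the LASSO accurate also make it fast to compute. However, the LASSO often predicts well when these conditions fail (Dalalyan et al., 2017).

### 1.3 Cutting Plane, Interior Point and Sketching Methods

General high accuracy methods need no condition on $X$, but they pay for the ambient dimension. The center of gravity method and its successors (Bertsimas and Vempala, 2004; Lee et al., 2015), applied to the dual, recruit $\tilde O(n)$ features. Interior point methods solve linear programs of the same shape in $\tilde O(np+n^{5/2})$ operations (van den Brand et al., 2021).

The iterative Hessian sketch (Pilanci and Wainwright, 2016) replaces $n$ by the squared Gaussian width of a transformed tangent cone at the solution. For the LASSO, that width is bounded in terms of sparsity under a restricted eigenvalue condition.

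### 1.4 Our Contributions

We use the linear model
$$
y=X\beta_0+z,\qquad z\sim N(0,\sigma^2I_n),\tag{3}
$$
in which $X$, $\beta_0$, $\lambda>0$ and $\sigma>0$ are arbitrary. Let $\beta^*$ be a sparsest minimizer of $P_y$, with support $\bar{\mathcal A}$. Define
$$
S=\mathbb E|\bar{\mathcal A}|,\qquad R=\mathbb E\|X(\beta^*-\beta_0)\|^2/\sigma^2,\qquad m=\max\{1,S,R\},
$$
$$
L=\log\big(2+n+\log p+\|X\beta_0\|/\sigma+\sigma/\lambda+\sigma^2/\epsilon\big).
$$
The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$ and $\log p$. Our results are as follows.

- Algorithm 1 certifies gap $\epsilon$ for the full problem with $\mathbb E\,p_A=O(mL^2)$ (Theorem 3). Since it starts from the empty set, this also bounds $\bar p$.
- Algorithm 2 certifies gap $\epsilon$ in $\tilde O(np+m^{5/2})$ operations (Theorem 4).
- Maximum correlation queries can be needed $\Omega(m/\log^2n)$ times, even when $S\le2$ (Theorem 5).
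- The fused LASSO on any connected graph is solved with $\tilde O(m)$ minimum cuts in expectation (Theorem 6).

Thus $m$ replaces $n$ in both general bounds of Section 1.3. Both algorithms solve a short sequence of problems with shrunken responses. For $k\in\mathbb Z$, put
$$
a_k=\frac1{1+2^{-k}},\qquad u_k=a_ky,\qquad \tau_k=\sigma\sqrt{1-a_k^2}.
$$
Let $k_0$ be the largest $k\le0$ with $a_k\|y\|\le\sigma$. Call $\theta$ a **center** of a probability measure if every closed half-space containing $\theta$ has probability at least $1/4$.

> **Algorithm 1: Centered incremental feature selection**
>
> **Data:** $X,y,\lambda,\sigma,\epsilon$. **Result:** $\beta$ and $\theta\in\Omega$ with $\mathrm{Gap}_y(\beta,\theta)\le\epsilon$.
>
> Set $\mathcal A=\emptyset$. For the stages $k=k_0,k_0+1,\dots$:
>
> 1. Compute a center $\theta$ of $N(u_k,(\tau_k/4)^2I)$ conditioned on $\Omega_{\mathcal A}$.
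> 2. **ADD:** if some feature has $|x_i^T\theta|>\lambda$, add one such $i$ to $\mathcal A$ and return to step 1.
> 3. Let $\beta$ minimize $P_{u_k}$ among the vectors supported on $\mathcal A$.
> 4. If $\mathrm{Gap}_y(\beta,\theta)\le\epsilon$, stop.

## 2 Centered Incremental Feature Selection for LASSO

SAIF tests the remaining features at an approximate dual solution of the sub-problem. Algorithm 1 tests them at a point deep inside a Gaussian measure on the dual region of the sub-problem. Cutting at the centroid of a log-concave measure is a known idea (Bertsimas and Vempala, 2004; Gilad-Bachrach et al., 2004). What is new here is the bound on the number of cuts.

### 2.1 The ADD Operation

Fix $u$. Write $\gamma_t=N(u,t^2I)$ and define the potential
$$
\phi_{\mathcal A}(t)=-t^2\log\gamma_t(\Omega_{\mathcal A}).
$$
It is finite because $\Omega_{\mathcal A}$ contains the ball of radius $\lambda$ about the origin.

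**Theorem 1** *Let $t>0$, and let $\theta$ be a center of $\gamma_t$ conditioned on $\Omega_{\mathcal A}$.*

*a) If $|x_i^T\theta|>\lambda$, then $\phi_{\mathcal A\cup\{i\}}(t)\ge\phi_{\mathcal A}(t)+t^2/4$.*

*b) $\Phi_{\mathcal A}(u)\le\phi_{\mathcal A}(t)\le\phi_{\mathcal F}(t)$.*

*c) $\frac12\|u-\theta\|^2\le\phi_{\mathcal A}(t)+t^2$.*

*d) $2\phi_{\mathcal A}(t)\le\Phi_{\mathcal A}(u)+\phi_{\mathcal A}(2t)$.*

**Proof:** a) The new constraint excludes a closed half-space containing $\theta$. The measure is therefore multiplied by at most $3/4$, and $\log(4/3)>1/4$.

b) A half-space at distance $d>0$ from $u$ has $\gamma_t$-measure at most $\frac12e^{-d^2/(2t^2)}$. If $u\notin\Omega_{\mathcal A}$, then $\Omega_{\mathcal A}$ lies in such a half-space with $d^2/2=\Phi_{\mathcal A}(u)$. If $u\in\Omega_{\mathcal A}$, the first inequality is trivial. The second follows from $\Omega\subseteq\Omega_{\mathcal A}$.

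c) We may assume $\theta\ne u$. The half-space $\{v:(v-\theta)^T(\theta-u)\ge0\}$ contains $\theta$ and has distance $\|u-\theta\|$ from $u$. Hence $\frac14\gamma_t(\Omega_{\mathcal A})\le\frac12e^{-\|u-\theta\|^2/(2t^2)}$.

d) Let $u+v$ be the projection of $u$ onto $\Omega_{\mathcal A}$, and let $\xi\sim N(0,I)$. By convexity, $u-v+2t\xi\in\Omega_{\mathcal A}$ implies $u+t\xi\in\Omega_{\mathcal A}$. The density of $u-v+2t\xi$ with respect to $\gamma_{2t}$ is
$$
h(w)=\exp\Big(-\frac{v^T(w-u)}{4t^2}-\frac{\|v\|^2}{8t^2}\Big).
$$
The Cauchy–Schwarz inequality gives
$$
\gamma_{2t}(\Omega_{\mathcal A})^2\le\int_{\Omega_{\mathcal A}}h\,d\gamma_{2t}\int h^{-1}d\gamma_{2t}\le\gamma_t(\Omega_{\mathcal A})\,e^{\|v\|^2/(4t^2)}.
$$
Take logarithms and multiply by $-2t^2$. (Q.E.D.)

**Remark 1** By part a), no feature is added twice, so $p_A\le p$. Parts c) and d) will show that once a center passes the test on all features, the sub-problem is nearly as good as the full problem. No deletion step is needed.

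### 2.2 Implementation

**Computing centers.** The conditioned measure is the product of a log-concave measure on $\operatorname{span}\{x_i:i\in\mathcal A\}$ and a Gaussian with known mean on the orthogonal complement. For a log-concave measure, a half-space containing a point within Mahalanobis distance $\rho$ of the mean has probability at least $1/e-\rho$ (Lovász and Vempala, 2007). It therefore suffices to estimate the mean of the first factor to Mahalanobis distance $0.1$.

The sampling and rounding algorithms of Lovász and Vempala (2006) do this with high probability. Their cost is polynomial in $|\mathcal A|$ and in the logarithm of the scale of the data. We count ADD operations for runs in which the centers are valid. An invalid center cannot produce a wrong answer, because steps 2 and 4 check the certificate.

**A sketched version.** To save time, each stage can be replaced by a single Hessian sketch step in the sense of Pilanci and Wainwright (2016). Let $\Gamma$ be a subsampled randomized Hadamard transform with $q$ rows, scaled so that $\mathbb E\,\Gamma^T\Gamma=I$. Vectors are padded with zeros if necessary. When $q\ge n$, take $q=n$ and $\Gamma=I$.

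Put $\eta=1/300$ and $h_k=\eta\tau_k/\sqrt q$. Let $\psi_k$ be the piecewise linear interpolant of $s^2/2$ at the nodes $0$ and $\pm h_k(1+\eta)^j$, $j\ge0$. At the current point $\beta$, with residual $r=u_k-X\beta$, define the convex model
$$
\tilde P_k(b)=\tfrac12\|r\|^2-r^TX(b-\beta)+\sum_{j=1}^q\psi_k\big([\Gamma X(b-\beta)]_j\big)+\lambda\|b\|_1 .\tag{4}
$$
Minimizing it over a box is a linear program with $q$ equality constraints. Put
$$
L_y=\log\big(2+n+\|y\|/\sigma+\sigma/\lambda+\sigma^2/\epsilon\big),\qquad W=(\|y\|^2+\sigma^2)/\lambda,
$$
and let $K=\lceil CL_y\rceil$ for a large enough $C$.

> **Algorithm 2: Sketched stages**
>
> If $\lambda\ge\|y\|$, return $(0,y)$. Otherwise, for $q=1,2,4,\dots$:
>
> 1. Draw $\Gamma$, form $\Gamma X$, and set $\beta=0$.
> 2. For $k=k_0,\dots,K$: replace $\beta$ by a minimizer of (4) over $\|b\|_\infty\le W$, computed to additive error $\eta\tau_k^2$. Then, if $k<K$, multiply $\beta$ by $a_{k+1}/a_k$.
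> 3. Put $r=y-X\beta$ and $\theta=r/\max\{1,\|X^Tr\|_\infty/\lambda\}$. If $\mathrm{Gap}_y(\beta,\theta)\le\epsilon$, stop.

## 3 Convergence Analysis

We first identify a quantity that measures the difficulty of a stage and bound its expectation. We then derive the complexity of both algorithms and a lower bound.

### 3.1 Algorithm Properties

Let $\xi\sim N(0,I_n)$ be independent of $y$. Define
$$
J_k=\mathbb E_\xi\Phi(u_k+\tau_k\xi)-\Phi(u_k),\qquad
G_k=J_k+\mathrm{Err}_{u_k}(a_k\beta^*),\qquad M_k=G_k/\tau_k^2 .
$$
These are nonnegative functions of $y$. The schedule satisfies
$$
\frac{\sigma^2}{1+2^k}\le\tau_k^2\le\frac{2\sigma^2}{1+2^k},\qquad
\tau_{k+1}^2\le\tau_k^2\le2\tau_{k+1}^2,\qquad
\Phi(u_{k_0})\le\frac{\sigma^2}2\le\tau_{k_0}^2.\tag{5}
$$

The first lemma bounds the Gaussian measure of the full dual region from below. The dimension $n$ enters only inside a logarithm.

**Lemma 1** *For any $u$ and $t>0$, let $F(t)=\mathbb E\,\Phi(u+t\xi)$, $\kappa=n+\|u\|^2/(2t^2)$ and $\Lambda=\log\big(e+2\kappa(\|u\|+t\sqrt n)/\lambda\big)$. Then*
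$$
\phi_{\mathcal F}(t)\le\Phi(u)+\Lambda\,\big(F(2t)-\Phi(u)\big)+2t^2 .
$$

The second lemma shows that each stage is a warm start for the next.

**Lemma 2** *For every $y$, $k$ and $\beta$:*

*a) $\mathrm{Err}_{u_{k+1}}\big(\frac{a_{k+1}}{a_k}\beta\big)\le6\,\mathrm{Err}_{u_k}(\beta)+8G_{k-1}+G_{k+1}$.*

*b) $J_k\le n\tau_k^2/2$ and $M_k\le(n+\|y\|^2/\sigma^2)/2$.*

Both lemmas are proved in Appendix A. The noise model enters through the next theorem. It uses the degrees of freedom formula, which holds for every design (Tibshirani and Taylor, 2012):
$$
\mathbb E\,z^T\mu(y)=\sigma^2\,\mathbb E\operatorname{rank}(X_{\bar{\mathcal A}})=\sigma^2S .\tag{6}
$$
The second equality holds because a sparsest solution uses linearly independent columns.

**Theorem 2** *Under (3), for every $k\in\mathbb Z$,*
$$
\mathbb EM_k\le\frac{a_kS+(1-a_k)R/2}{1+a_k}\le\frac m2 .
$$

**Proof:** Write $a=a_k$, $\mu=\mu(y)$, $\theta^*=y-\mu$ and $\Delta=\mu-X\beta_0$. Then $z=\theta^*+\Delta$. The vector $az+\tau_k\xi$ has the same law as $z$, so
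$$
\mathbb EG_k=\mathbb E\big[\Phi(aX\beta_0+z)-\ell_{ay}(a\beta^*)\big].
$$
Since $\theta^*\in\Omega$,
$$
\Phi(aX\beta_0+z)\le\tfrac12\|aX\beta_0+z-\theta^*\|^2=\tfrac12\|a\mu+(1-a)\Delta\|^2 .
$$
The optimal pair has zero gap, so (1) gives $\lambda\|\beta^*\|_1=\mu^T\theta^*$. Therefore
$$
\ell_{ay}(a\beta^*)=\tfrac12a^2\|\mu\|^2-a(1-a)\mu^T\theta^* .
$$
Subtracting, we find
$$
\Phi(aX\beta_0+z)-\ell_{ay}(a\beta^*)\le a(1-a)\,z^T\mu+\tfrac12(1-a)^2\|\Delta\|^2 .
$$
Take expectations, apply (6), and divide by $\tau_k^2=\sigma^2(1-a)(1+a)$. (Q.E.D.)

**Remark 2** The bound is uniform in $k$. In expectation, the late stages, which work far below the noise level, obey the same bound as the early ones. This is why high accuracy requires no condition on $X$.

### 3.2 Complexity Analysis

Let $\mathcal G$ be the event $\|z\|\le\sigma\big(\sqrt n+\sqrt{2\log(100p)}\big)$. By Gaussian concentration, it has probability at least $1-1/(100p)$. On $\mathcal G$ we have $L_y=O(L)$.

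#### 3.2.1 The Number of ADD Operations

**Theorem 3** *The following hold for every design and every choice of violated features.*

*a) For every $y$, Algorithm 1 stops after $O(L_y)$ stages with $\mathrm{Gap}_y(\beta,\theta)\le\epsilon$, and*
$$
p_A\le CL_y\sum_{|k|\le CL_y}(1+M_k).
$$

*b) Under (3), $\mathbb E\,p_A=O(mL^2)$. The same bound holds for the expected number of scans of the features.*

**Proof:** a) Consider stage $k$, with $u=u_k$ and $t=\tau_k/4$. Let $\Lambda_k$ be the larger of the values of $\Lambda$ in Lemma 1 at $t$ and at $2t$. By (5), $\Lambda_k=O(L_y+\max\{k,0\})$. The function $F$ is convex and even, hence nondecreasing on $[0,\infty)$. Lemma 1 and Theorem 1-b) therefore give, for every $\mathcal A$,
$$
\max\{\phi_{\mathcal A}(t),\phi_{\mathcal A}(2t)\}\le\Phi(u)+\Lambda_kJ_k+\tau_k^2/2 .\tag{7}
$$
Put $H_k=\Lambda_kJ_k+\tau_k^2$.

*Length of the stage.* Let $E_k=\Phi(u)-\Phi_{\mathcal A}(u)$, where $\mathcal A$ is the active set at the start of the stage. The potential $\phi_{\mathcal A}(t)$ starts at or above $\Phi(u)-E_k$. It gains at least $t^2/4$ with each ADD operation and always obeys (7). So the number $N_k$ of ADD operations in the stage satisfies
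$$
N_k\le64(E_k+H_k)/\tau_k^2 .\tag{8}
$$

*Accuracy of the stage.* The last center $\theta$ of the stage lies in $\Omega$, so $D:=\frac12\|u-\theta\|^2\ge\Phi(u)$. For the final set $\mathcal A$, Theorem 1-d), Theorem 1-c) and (7) give
$$
\begin{aligned}
\mathrm{Gap}_u(\beta,\theta)=D-\Phi_{\mathcal A}(u)
&\le D-2\phi_{\mathcal A}(t)+\phi_{\mathcal A}(2t)\\
&\le-D+2t^2+\Phi(u)+\Lambda_kJ_k+\tau_k^2/2\ \le\ H_k .
\end{aligned}\tag{9}
$$

*Number of stages.* For $k\ge0$, combining (2), (9) and Lemma 2-b) gives
$$
\mathrm{Gap}_y(\beta,\theta)\le Cn\sigma^2(L_y+k)2^{-k}+4^{-k}\|y\|^2 .
$$
This is at most $\epsilon$ for some $k=O(L_y)$. Also $|k_0|=O(L_y)$, since $a_k\le2^k$.

*Summation.* By (9), $\mathrm{Err}_{u_k}(\beta)\le H_k$. Rescaling $\beta$ keeps its support, so Lemma 2-a) gives
$$
E_{k+1}\le6H_k+8G_{k-1}+G_{k+1}.
$$
By (5), $E_{k_0}\le\tau_{k_0}^2$. Substituting into (8) and using (5) again,
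$$
N_k\le CL_y(1+M_{k-2}+M_{k-1}+M_k).
$$
Summing over the stages proves a).

b) On $\mathcal G$, part a) gives $p_A\le CL\sum_{|k|\le CL}(1+M_k)$. By Theorem 2, this bound has expectation $O(mL^2)$. Off $\mathcal G$ we use $p_A\le p$, which contributes at most $1/100$. Finally, each scan either adds a feature or ends a stage, and $\mathbb EL_y=O(L)$ by Jensen's inequality. (Q.E.D.)

**Remark 3** The noise level need not be known. Part a) holds for any value of the input $\sigma$. Since $F$ is nondecreasing, a guess in $[\sigma/2,\sigma]$ multiplies each $M_k$ by at most $4$. Runs with geometrically spaced guesses can be interleaved until one returns a certificate.

#### 3.2.2 Running Time

**Theorem 4** *Under (3), for every design, Algorithm 2 returns a pair with $\mathrm{Gap}_y(\beta,\theta)\le\epsilon$ within*
$$
\tilde O\big(np+\min\{m,n\}^{5/2}\big)
$$
*arithmetic operations, with probability at least $0.9$.*

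**Corollary 1** *The following hold for every design.*

*a) $S\le\sqrt{nR}$. Consequently, if $p\ge n$ and $\frac1n\mathbb E\|X(\beta^*-\beta_0)\|^2\le\sigma^2n^{-2/5}$, the bound of Theorem 4 is $\tilde O(np)$.*

*b) If $\lambda\ge\sigma\sqrt{8\log(2pn^2)}$, then $m\le2+2\lambda\|\beta_0\|_1/\sigma^2$.*

The proofs are in Appendix B.

**Remark 4** In the usual statistical normalization, the columns have norm $\sqrt n$. If the true coefficients then have $\ell_1$ norm $O(\sigma)$, part b) gives $m=\tilde O(\sqrt n)$ at the smallest admissible $\lambda$. So $\tilde O(\sqrt n)$ recruited features suffice in expectation, however correlated the features are.

#### 3.2.3 A Lower Bound

Representing the exact solution requires $|\bar{\mathcal A}|$ features. We now show that the risk is unavoidable as well.

Call a possibly randomized method *incremental* if it has the following form. It knows $y$, $\lambda$ and $\sigma$. It learns about $X$ only by submitting vectors $\theta\ne0$ and receiving a column that maximizes $|x_i^T\theta|$. Its output is supported on the columns it has received. Algorithm 1 can be run in this way.

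**Theorem 5** *For every large $n$ there is a family of instances of (3) with $p=n$, $S\le2$ and $R=O(n\log n)$ that has the following property. If an incremental method makes at most $N$ queries and achieves $\mathrm{Err}_y(\beta)\le\sigma^2$ with probability at least $1/2$ on each instance, then*
$$
N\ge\frac{n-3}{\log_2(2n)}=\Omega\Big(\frac m{\log^2n}\Big).
$$
*On these instances, $L=O(\log n)$ for $\epsilon=\sigma^2$.*

The proof is in Appendix C.

## 4 Extension to Fused LASSO

Let $(\mathcal F,\mathcal E)$ be a connected graph, and consider
$$
\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_{TV},\qquad
\|\beta\|_{TV}=\sum_{\{i,j\}\in\mathcal E}|\beta_i-\beta_j| .\tag{10}
$$
Ren et al. (2018) handle trees by a change of variables. Theorem 3 depends on the number of features only through a double logarithm. We can therefore afford one feature for every cut, which covers all connected graphs. Let $S$ now be the expected minimum number of distinct values in a solution of (10). Let $R$ be the normalized prediction risk of (10), and put $m=\max\{1,S,R\}$.

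**Theorem 6** *Under (3), for every design and every connected graph, Algorithm 1 solves (10) to duality gap $\epsilon$ with $O\big(m(L+\log p)^2\big)$ scans in expectation. Each scan takes one product with $X^T$ and one minimum cut computation, and adds at most one variable to the sub-problem.*

The proof is in Appendix C. The minimum cut is of the kind used in cut pursuit (Landrieu and Obozinski, 2017).

## 5 Conclusions

For every design, the LASSO with Gaussian noise can be solved at a cost governed by its expected support size and its risk. This gives a provable form of the behavior observed for SAIF, and Theorem 5 shows that support size alone cannot give such a guarantee for incremental methods.

Our guarantees concern the two algorithms above rather than SAIF as published. The algorithms use log-concave sampling and interior point subroutines, and we make no claim about their practical speed. Extensions to other losses and to non-Gaussian noise remain open.

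## Appendix A. Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1:** Let $\varphi$ be the density of $\gamma_t$. We first replace the indicator of $\Omega$ by a soft penalty.

For $s\ge0$, the point $\theta$ is a convex combination of $(1+s)\theta$ and $0$, with weight $s/(1+s)$ on $0$. Hence $\|\theta-u\|^2\le\|(1+s)\theta-u\|^2+s\|u\|^2$, and
$$
\gamma_t((1+s)\Omega)=(1+s)^n\int_\Omega\varphi((1+s)\theta)\,d\theta\le e^{s\kappa}\gamma_t(\Omega).
$$
Let $V(\theta)=2\kappa\operatorname{dist}(\theta,\Omega)/\lambda$. Since $\|x_i\|\le1$, we have $\{V\le v\}\subseteq(1+\frac v{2\kappa})\Omega$. Therefore
$$
\int e^{-V}d\gamma_t=\int_0^\infty e^{-v}\,\gamma_t(V\le v)\,dv\le2\gamma_t(\Omega).\tag{11}
$$

We bound the integral from below by a change of variables, as in transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). Put $\delta=e^{-\Lambda}$ and
$$
T(g)=g-(1-\delta)\mu(g)=\theta^*(g)+\delta\mu(g).
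$$
The map $T$ is Lipschitz and injective, because $\mu$ is 1-Lipschitz. Almost everywhere, the Jacobian of $\mu=\nabla\Phi$ is symmetric with eigenvalues in $[0,1]$. By concavity, $\log(1-(1-\delta)s)\ge s\log\delta$ for $s\in[0,1]$. Hence
$$
\log\det\nabla T\ge-\Lambda\operatorname{div}\mu .
$$
With $g=u+t\xi$, the change of variables formula gives
$$
\int e^{-V}d\gamma_t\ge\mathbb E\Big[e^{-V(T(g))}\,\frac{\varphi(T(g))}{\varphi(g)}\,\det\nabla T(g)\Big].
$$
By (11) and Jensen's inequality,
$$
-\log\big(2\gamma_t(\Omega)\big)\le\mathbb EV(T(g))+\frac{(1-\delta)^2}{2t^2}\mathbb E\|\mu(g)\|^2-\frac{1-\delta}t\,\mathbb E\,\xi^T\mu(g)+\Lambda\,\mathbb E\operatorname{div}\mu(g).
$$
We bound the four terms in turn.

- The first is at most $2\kappa\delta\,\mathbb E\|g\|/\lambda\le1$, because $\operatorname{dist}(T(g),\Omega)\le\delta\|\mu(g)\|\le\delta\|g\|$.
- The second is at most $F(t)/t^2$.
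- The third is nonpositive, because Gaussian integration by parts gives $\mathbb E\,\xi^T\mu(g)=t\,\mathbb E\operatorname{div}\mu(g)\ge0$.
- For the fourth, convexity gives $\Phi(g+t\xi)\ge\Phi(g)+t\xi^T\mu(g)$. Hence $t^2\,\mathbb E\operatorname{div}\mu(g)\le F(2t)-F(t)$.

Altogether,
$$
\phi_{\mathcal F}(t)\le2t^2+F(t)+\Lambda\big(F(2t)-F(t)\big).
$$
The claim follows because $\Lambda\ge1$ and $F(t)\ge\Phi(u)$. (Q.E.D.)

**Proof of Lemma 2:** a) Put $b=\beta/a_k$ and $Q(a)=\ell_{ay}(ab)-\ell_{ay}(a\beta^*)$. We have
$$
\ell_{ay}(ab)=a^2\big(y^TXb-\tfrac12\|Xb\|^2\big)-a\lambda\|b\|_1,
$$
and likewise for $\beta^*$. So $Q(a)/a$ is affine in $a>0$. Since $\ell_u\le\Phi(u)$, we also have
$$
Q(a_k)\ge-\mathrm{Err}_{u_k}(\beta),\qquad Q(a_{k-1})\le G_{k-1}.
$$
Let
$$
\rho=\frac{a_{k+1}-a_k}{a_k-a_{k-1}}=\frac{2+2^k}{1+2^{k+1}}\le2 .
$$
Extrapolating the affine function and using $a_{k+1}\le2a_k\le4a_{k-1}$,
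$$
Q(a_{k+1})=a_{k+1}\Big[(1+\rho)\frac{Q(a_k)}{a_k}-\rho\frac{Q(a_{k-1})}{a_{k-1}}\Big]\ge-6\,\mathrm{Err}_{u_k}(\beta)-8G_{k-1}.
$$
Finally,
$$
\mathrm{Err}_{u_{k+1}}(a_{k+1}b)=\mathrm{Err}_{u_{k+1}}(a_{k+1}\beta^*)-Q(a_{k+1})\le G_{k+1}-Q(a_{k+1}).
$$

b) The bound on $J_k$ holds because $\nabla\Phi$ is 1-Lipschitz. By (1),
$$
\mathrm{Err}_{u_k}(a_k\beta^*)\le\mathrm{Gap}_{u_k}\big(a_k\beta^*,\theta^*(y)\big)=\tfrac12(1-a_k)^2\|\theta^*(y)\|^2\le\frac{\tau_k^2\|y\|^2}{2\sigma^2}.
$$
Adding the two bounds gives the bound on $M_k$. (Q.E.D.)

## Appendix B. Proofs of Theorem 4 and Corollary 1

We use two published results.

**Sketching** (Oymak et al., 2018, Theorem 3.3). Let $\mathcal T\subset\mathbb R^n$ have radius $\rho=\sup_{v\in\mathcal T}\|v\|$ and Gaussian width $\omega=\mathbb E\sup_{v\in\mathcal T}\xi^Tv$. Let $0<\eta\le1$ and $s>0$. If
$$
q\ge C(1+s)^2\log^4(2n)\max\{1,\omega^2/\rho^2\}/\eta^2,
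$$
then $\sup_{v\in\mathcal T}\big|\|\Gamma v\|^2-\|v\|^2\big|\le\eta\rho^2$ with probability at least $1-2e^{-s}$.

**Linear programming** (van den Brand et al., 2021, Theorem 1.1). Consider a feasible linear program with $N$ box-constrained variables and $q$ equality constraints. Let $U$ bound the absolute values of the data and the ratios of the box lengths. With high probability, $(Nq+q^{5/2})\operatorname{polylog}(NU/\delta)$ operations find a point in the box that violates each equality by at most $\delta$ and costs at most the optimum plus $\delta$.

**Proof of Theorem 4:** Fix $y$ with $\|y\|>\lambda$. Put
$$
\bar M=1+\max_{k_0-1\le k\le K}M_k,\qquad B_k=66\bar M\tau_k^2,
$$
$$
\mathcal C_k=\{b:\mathrm{Err}_{u_k}(b)\le B_k\},\qquad \mathcal T_k=X(\mathcal C_k-\mathcal C_k).
$$
These sets do not depend on $\Gamma$.

*Sketch size.* By (2), $\mathcal T_k$ has radius at most $\rho_k=\sqrt{8B_k}$. For every $b\in\mathcal C_k$,
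$$
\Phi(u_k+\tau_k\xi)\ge\ell_{u_k}(b)+\tau_k\xi^TXb\ge\Phi(u_k)-B_k+\tau_k\xi^TXb .
$$
Taking the supremum over $b$ and then the expectation shows that $X\mathcal C_k$ has width at most $(J_k+B_k)/\tau_k$. Hence $\mathcal T_k$ has width at most $4B_k/\tau_k$.

Adjoin to $\mathcal T_k$ one point of norm $\rho_k$. The new set has radius exactly $\rho_k$, and its squared width is $O(\bar M)\rho_k^2$. So there is a threshold $q^*=O\big(\bar M\log^4(2n)\log^2(2+L_y)\big)$ with the following property. For any fixed $q\ge\min\{q^*,n\}$, with probability at least $0.99$,
$$
\big|\|\Gamma v\|^2-\|v\|^2\big|\le8\eta B_k\qquad\text{for all }k_0\le k\le K\text{ and }v\in\mathcal T_k.\tag{12}
$$

*One stage.* Assume (12), and suppose that $\beta\in\mathcal C_k$ at the start of stage $k$. By (5), this holds for $k=k_0$. Linear interpolation of $s^2/2$ on an interval of length $l$ has error at most $l^2/8$. Therefore
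$$
0\le\psi_k(s)-s^2/2\le(h_k^2+\eta^2s^2)/8 .
$$
For $b\in\mathcal C_k$ and $v=X(b-\beta)\in\mathcal T_k$, it follows that
$$
|\tilde P_k(b)-P_{u_k}(b)|=\Big|\sum_j\psi_k([\Gamma v]_j)-\tfrac12\|v\|^2\Big|\le4\eta B_k+\tfrac18\eta^2(\tau_k^2+16B_k)\le5\eta B_k .
$$

Let $b^*$ minimize $P_{u_k}$. It lies in the box, because $\lambda\|b^*\|_1\le\frac12\|y\|^2$. Let $\hat b$ be the computed point. By convexity, every $b$ on the segment $[b^*,\hat b]$ satisfies $\tilde P_k(b)\le\tilde P_k(b^*)+\eta\tau_k^2$. If such a $b$ also lies in $\mathcal C_k$, then
$$
\mathrm{Err}_{u_k}(b)\le11\eta B_k\le B_k/24 .
$$
Thus no point of the segment has error exactly $B_k$. By continuity, the whole segment lies in $\mathcal C_k$, and $\mathrm{Err}_{u_k}(\hat b)\le B_k/24$.

For $k<K$, Lemma 2-a) and (5) now bound the error of the rescaled point by
$$
B_k/4+8G_{k-1}+G_{k+1}\le B_{k+1}/2+33\bar M\tau_{k+1}^2=B_{k+1}.
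$$
So the rescaled point lies in $\mathcal C_{k+1}$, which closes the induction.

*The certificate.* After stage $K$, (2) and Lemma 2-b) give
$$
\tfrac12d^2:=\mathrm{Err}_y(\beta)\le2B_K+4^{-K}\|y\|^2\le C\,2^{-K}(n\sigma^2+\|y\|^2).
$$
By (2), $\|r-\theta^*(y)\|\le d$, so $\|X^Tr\|_\infty\le\lambda+d$. Hence
$$
\|\theta-\theta^*(y)\|\le d':=d+(\|y\|+d)d/\lambda,\qquad
\mathrm{Gap}_y(\beta,\theta)\le\tfrac12d^2+\|y\|d'+\tfrac12d'^2 .
$$
The gap is at most $\epsilon$ when the constant in $K=\lceil CL_y\rceil$ is large enough.

*Cost.* To minimize (4), write $b=b^+-b^-$ with $b^\pm\in[0,W]^p$. The arguments of $\psi_k$ are at most $3\sqrt{2n}\,pW$ in absolute value, so only $O(L_y+\log p)$ linear pieces matter. For each row and each piece, introduce a variable between $0$ and the length of the piece, with cost equal to its absolute slope. One equality per row states that the signed sum of these variables equals $[\Gamma X(b-\beta)]_j$.

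The resulting program has $q$ equalities and $2p+O(q(L_y+\log p))$ variables. In units where $\sigma=1$, it has $\log U=O(L_y+\log p)$. Violating each equality by $\delta$ affects the value of (4) by at most $O(qU\delta)$. So it suffices to take $\log(1/\delta)=O(L_y+\log p)$. Repeating each solve logarithmically often and keeping the best point makes the total failure probability at most $0.01$.

On $\mathcal G$, one value of $q\le n$ therefore costs $\tilde O(np+q^{5/2})$ operations. This includes the fast Hadamard transform of $X$ and all products with $X$ and $X^T$. When (12) holds at the first $q\ge\min\{q^*,n\}$, the doubling stops there at the latest.

Finally, on $\mathcal G$ we have $\bar M\le1+\sum_{|k|\le CL}M_k$. By Theorem 2 and Markov's inequality, this is $O(mL)$ with probability at least $0.99$. The four failure probabilities add up to less than $0.1$. (Q.E.D.)

**Proof of Corollary 1:** Let $\Delta=X(\beta^*-\beta_0)$. Then $\sigma^2R=\mathbb E\|\Delta\|^2$, and (6) gives $\sigma^2S=\mathbb E\,z^T\Delta$.

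a) The Cauchy–Schwarz inequality gives $S\le\sqrt{nR}$. If $R\le n^{3/5}$, then $m\le n^{4/5}$, so $m^{5/2}\le n^2\le np$.

b) This is the standard slow rate argument. Put $b=\lambda\|\beta_0\|_1$. The dual solution $z-\Delta$ satisfies $(z-\Delta)^T\Delta\ge\lambda\|\beta^*\|_1-b$. Hence
$$
\|\Delta\|^2+\lambda\|\beta^*\|_1\le z^T\Delta+b .
$$
If $\|X^Tz\|_\infty\le\lambda/2$, then $z^T\Delta\le\frac12(\lambda\|\beta^*\|_1+b)$. In that case both $\|\Delta\|^2$ and $z^T\Delta$ are at most $2b$.

Otherwise, $z^T\Delta\le\frac12(\|z\|^2+\|\Delta\|^2)$ shows that both are at most $2b+\|z\|^2$. This second case has probability at most $2pe^{-\lambda^2/(8\sigma^2)}\le n^{-2}$. Its extra contribution to either expectation is at most $(\mathbb E\|z\|^4)^{1/2}/n\le\sqrt3\,\sigma^2$. (Q.E.D.)

## Appendix C. Proofs of Theorems 5 and 6

**Proof of Theorem 5:** Put $d=n-1$, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis. For signs $c_1,\dots,c_d\in\{\pm1\}$, write $c=\sum_{j\ge1}c_j\mathbf e_j$ and take
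$$
x_0=\tfrac12\Big(\mathbf e_0-\frac c{2d}\Big),\qquad x_j=\frac{\mathbf e_j-c_j\mathbf e_0}{\sqrt2}\quad(1\le j\le d),\qquad
\lambda=\tfrac14,\qquad\sigma^2=\frac1{96\log n}.
$$
The vector $w=\mathbf e_0+c$ satisfies $x_0^Tw=\lambda$ and $x_j^Tw=0$ for $j\ge1$. Since $x_1,\dots,x_d$ are independent, $X$ is invertible. Choose $\beta_0$ so that
$$
X\beta_0=4d\,x_0+w=(2d+1)\mathbf e_0 .
$$
The law of $y$ then does not depend on $c$, and $L=O(\log n)$ for $\epsilon=\sigma^2$.

*Statistical parameters.* Write $z=\alpha x_0+z^\perp$ with $z^\perp\perp x_0$. With probability at least $1-2/n^2$, we have $|\alpha|\le1/2$ and $|x_j^Tz^\perp|\le1/4$ for all $j$. On this event, the fit $(4d+\alpha)x_0$ and the feasible dual point $w+z^\perp$ have zero gap. Hence $S\le1+2/n\le2$.

The same calculation with $z=0$ gives $\mu(X\beta_0)=4d\,x_0$. Since $\mu$ is 1-Lipschitz, $\|\mu(y)-X\beta_0\|\le\|z\|+\sqrt n$. Hence $R\le2n+2n/\sigma^2=O(n\log n)$.

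*The column $x_0$ is needed.* If $\beta$ does not use $x_0$, then $X\beta\perp w$. On the event above, (2) then gives
$$
\mathrm{Err}_y(\beta)\ge\frac{(w^T\mu(y))^2}{2n}=\frac{(4d+\alpha)^2}{32n}>\sigma^2 .
$$
So the method must receive $x_0$ with probability at least $1/2-2/n^2\ge1/4$.

*The column $x_0$ is hard to find.* For a query $\theta\ne0$, put $D=\max_{j\ge1}|\theta_j-c_j\theta_0|$. Then
$$
\max_{j\ge1}|x_j^T\theta|=\frac D{\sqrt2},\qquad
|x_0^T\theta|=\Big|\frac{\theta_0}4-\frac1{4d}\sum_{j\ge1}c_j(\theta_j-c_j\theta_0)\Big|\le\frac{|\theta_0|+D}4 .
$$
If $x_0$ is returned, it follows that $|\theta_0|>D$. This forces $c_j=\operatorname{sign}(\theta_j\theta_0)$ for every $j$. Thus a given query can return $x_0$ for at most one $c$.

Draw $c$ uniformly, and condition on $y$ and on the coins of the method. Until $x_0$ appears, each answer is one of $2d$ vectors. So at most $(2d)^N$ different queries can occur up to that time. The probability of receiving $x_0$ is therefore at most $(2d)^N2^{-d}$. Comparing with $1/4$ gives $N\ge(d-2)/\log_2(2d)$. (Q.E.D.)

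**Proof of Theorem 6:** For $\emptyset\ne U\subsetneq\mathcal F$, let $|\partial U|\ge1$ be the number of edges leaving $U$. Any representation
$$
\beta=b\mathbf 1+\sum_Uw_U\frac{\mathbf 1_U}{p\,|\partial U|}
$$
satisfies $\|\beta\|_{TV}\le\|w\|_1/p$. The decomposition of $\beta$ into its upper level sets attains equality, and the number of sets it uses is one less than the number of distinct values of $\beta$.

Let $\Pi$ be the orthogonal projection onto $(X\mathbf 1)^\perp$. Minimizing over $b$ turns (10) into a LASSO in the range of $\Pi$. Its response is $\Pi y$, its penalty is $\lambda/p$, and its features are
$$
\tilde x_U=\frac{\Pi X\mathbf 1_U}{p\,|\partial U|}.
$$
There are fewer than $2^p$ features, each of norm at most $1$.

This LASSO satisfies (3) in the range of $\Pi$. Its expected support size is at most $S$ by the level set decomposition. Its risk is at most $R$ because $\Pi$ is a contraction. Its logarithmic factor is $O(L+\log p)$. Theorem 3 now gives the stated number of scans.

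For $\theta$ in the range of $\Pi$ we have $\sum_ix_i^T\theta=0$. Replacing $U$ by its complement therefore changes the sign of $\tilde x_U^T\theta$. Hence a violated feature exists exactly when
$$
\min_{U\subseteq\mathcal F}\Big(\lambda|\partial U|-\sum_{i\in U}x_i^T\theta\Big)<0 .
$$
This is a minimum cut problem, and a minimizer with negative value is a feature to add. (Q.E.D.)
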